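\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\overline{\operatorname{conv}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\title[Pairwise quadratics with indicators]{Pairwise Quadratics with Indicators:\\ Exact Convexification with Polynomially Many Second-Order Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Estimating a sparse and smooth signal leads to quadratic functions with indicators that are sums of convex two-variable terms. Atamt\"urk, G\'omez and Han gave a conic quadratic description of the convex hull for a single term. For general sums, the known exact descriptions use a semidefinite constraint or exponentially many second-order cones. We prove that $O(n^8\log n)$ three-dimensional cones, together with linear constraints, suffice for every positive definite sum in $n$ variables and for arbitrary constraints on the indicators. With free continuous variables they give the whole convex hull. With an M-matrix and nonnegative variables they give the part of the hull exposed by nonnegative data; if the indicators are unconstrained, this formulation has polynomial size. For signal estimation on bounded-degree graphs with a fixed smoothing parameter, it is explicit and has $n^2/2+O(n)$ cones. In contrast, under constraints on the indicators, $2^{\Omega(\sqrt n)}$ cones can be necessary for three-variable terms, and also for the whole hull with nonnegative variables.

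\medskip\noindent
\textbf{Keywords} Mixed-integer quadratic optimization, conic quadratic optimization, M-matrices, extended formulations, random walks.
\end{abstract}

\maketitle

\section{Introduction}

Let $y\in\R^n_+$ be noisy measurements of a signal that is sparse and varies slowly along the edges $A$ of a graph. The signal can be estimated by solving
\begin{equation}\label{eq:signal}
\min_{x\in\R^n_+,\;z\in C}\ \|y-x\|_2^2+\lambda\sum_{\{i,j\}\in A}(x_i-x_j)^2+c'z\quad\text{s.t. } x_i(1-z_i)=0\ \ \forall i,
\end{equation}
where $\lambda\ge0$, the vector $c$ prices the nonzero entries, and $C\subseteq\{0,1\}^n$ encodes prior knowledge on the support. The quadratic part of \eqref{eq:signal} is $x'Qx$ for a positive definite \emph{M-matrix} $Q$, that is, $Q_{ij}\le0$ for $i\ne j$. Convex relaxations of such problems are built from the closed convex hulls of
\begin{align*}
X(C)&=\left\{(z,x,t)\in C\times\R^{n+1}: x'Qx\le t,\ x_i(1-z_i)=0\ \ \forall i\right\},\\
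Z(C)&=\left\{(z,x,t)\in X(C): x\ge0\right\}.
\end{align*}
We write $Z^n$ for $Z(\{0,1\}^n)$.

We call $Q$ \emph{pairwise} if $x'Qx$ is a sum of convex quadratic forms in at most two variables each. All M-matrices are pairwise. Atamt\"urk, G\'omez and Han \cite{AGH} described $\conv(Z^2)$ with finitely many second-order cones, and applied the description to each term of the sum. This gives a strong relaxation, but it treats the terms one at a time. Convexifying the entire sum has so far required a semidefinite constraint or exponentially many cones, except for special matrices.

\subsection*{Contributions and outline}
We show that the entire sum can be convexified with polynomially many three-dimensional cones, whatever the graph and the condition number of $Q$. The reason is a fact about matrices: the inverses of all $2^n$ principal submatrices of a pairwise matrix are nonnegative combinations of the same $O(n^8\log n)$ rank-one matrices (Theorem~\ref{thm:list}). It has the following consequences.
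\begin{itemize}
\item[\emph{(i)}] For every $C$, the set $\conv(X(C))$ is described by $O(n^8\log n)$ cones and linear constraints. For M-matrices, the same system implies every valid inequality of $Z(C)$ that corresponds to nonnegative data (Theorem~\ref{thm:hull}).
\item[\emph{(ii)}] For $Z^n$, only $O(n^2)$ linear constraints are needed (Theorem~\ref{thm:compact}). Thus, for $C=\{0,1\}^n$, one conic quadratic formulation of polynomial size is exact for \eqref{eq:signal}, for all $y\ge0$ and all $c$. For bounded degree and fixed $\lambda$ it has $n^2/2+O(n)$ cones (Proposition~\ref{prop:explicit}).
\end{itemize}
Both restrictions in \emph{(i)} are necessary: the statement fails for three-variable terms (Theorem~\ref{thm:three}), and for $Z(C)$ with data of both signs (Theorem~\ref{thm:sign}). One case is left open, namely $Z^n$ with data of both signs. For $n=2$ that case is covered by \cite{AGH}, and our results do not recover it.

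Section~\ref{sec:background} reviews earlier formulations. Section~\ref{sec:hull} proves \emph{(i)} and Section~\ref{sec:compact} proves \emph{(ii)}. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusions} concludes.

\subsection*{Notation}
Throughout, $Q$ is symmetric positive definite, $C\neq\emptyset$ and $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, let $\one_S$ be its indicator vector, and let $G_S$ be the inverse of the principal submatrix of $Q$ on $S$, padded with zeros to order $n$. If $Q$ is an M-matrix, then $G_S\ge0$ entrywise. The unit vectors are $e_i$. We set $0/0=0$ and $a/0=\infty$ for $a>0$. The \emph{lower closure} of a set $K$ is
$$K^\downarrow=\left\{(z,x,t):(z,\bar x,t)\in K\text{ for some }\bar x\ge x\right\}.$$
Its valid inequalities are the valid inequalities $c'z-2b'x+\alpha t\ge\delta$ of $K$ with $b\ge0$. The set $\conv(Z(C))^\downarrow$ is closed, since $\bar x'Q\bar x\le t$ keeps $\bar x$ bounded along convergent sequences.

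\section{Background}\label{sec:background}

We recall the two-variable hull (Section~\ref{sec:two}), the semidefinite descriptions available in higher dimensions (Section~\ref{sec:sdp}), and the known conic quadratic ones (Section~\ref{sec:soc}).

\subsection{A single pairwise term}\label{sec:two}
Let $f(z,x_1,x_2)$ equal $(x_1-x_2)^2/z_1$ if $x_1\ge x_2$, and $(x_1-x_2)^2/z_2$ otherwise.

\begin{proposition}[{\cite[Theorem 1]{AGH}}]\label{prop:AGH}
Let $x'Qx=d_1x_1^2-2x_1x_2+d_2x_2^2$. Then $\conv(Z^2)$ consists of the points of $[0,1]^2\times\R^3_+$ that satisfy
\begin{equation}\label{eq:AGH}
d_1f\Big(z,x_1,\frac{x_2}{d_1}\Big)+\Big(d_2-\frac1{d_1}\Big)\frac{x_2^2}{z_2}\le t
\end{equation}
and the inequality obtained by exchanging the indices $1$ and $2$.
\end{proposition}

Two-variable hulls with a positive cross term, and in the space of the products $x_ix_j$, are given in \cite{DRK,HGA}.

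\subsection{Semidefinite formulations}\label{sec:sdp}
Define the polytope
$$P(C)=\operatorname{conv}\left\{(\one_S,G_S):\one_S\in C\right\}.$$

\begin{proposition}[{\cite[Theorem 1]{Wei}}]\label{prop:Wei}
A point $(z,x,t)$ belongs to $\conv(X(C))$ if and only if there is a matrix $W$ with $(z,W)\in P(C)$ and
\begin{equation}\label{eq:psd}
\begin{pmatrix}W&x\\x'&t\end{pmatrix}\succeq0.
\end{equation}
\end{proposition}

For M-matrices, nonnegative data and $C=\{0,1\}^n$, optimization reduces to submodular minimization \cite{AG}. In that case Liu et al.\ \cite{LAGK} obtain an exact relaxation from \eqref{eq:psd} and exponentially many polymatroid inequalities. There is no generic way to replace \eqref{eq:psd} with second-order cones, because the semidefinite cone of order three has no such representation \cite{Fawzi}.

\subsection{Conic quadratic formulations}\label{sec:soc}
Disjunctive programming \cite{CS} describes $\conv(X(C))$ with one cone for each point of $C$. Compact formulations come from dynamic programming when $Q$ or $Q^{-1}$ is tridiagonal \cite{GHL,LGA,LFGK}, and from decision diagrams for low-rank and tree structures \cite{Choi}. For banded matrices, Fattahi and G\'omez \cite{FG} give formulations that are exact with high probability over the data.

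Several of these constructions write the matrices $G_S$ as sums of rank-one terms that are shared among many sets $S$. We use the same principle. Call $a_1,\dots,a_N\in\R^n$ a \emph{generating list} for $Q$ if
$$G_S\in\operatorname{cone}\{a_1a_1',\dots,a_Na_N'\}\qquad\text{for all }S\subseteq[n].$$
Factorizing each $G_S$ by elimination may give a very long list.

\begin{example}\label{ex:lists}
In Proposition~\ref{prop:AGH}, the vectors $a_1=e_1$, $a_2=e_2$, $a_3=(1/d_1,1)'$ form a generating list, since $Q^{-1}=a_1a_1'/d_1+a_3a_3'/(d_2-1/d_1)$. For the star $x'Qx=x_n^2+\sum_{i<n}(x_i-x_n)^2$ and $S\ni n$, eliminating the leaves gives
$$G_S=\sum_{i\in S\setminus\{n\}}e_ie_i'+\frac{\one_S\one_S'}{n-|S|+1},$$
which uses a different vector for each of $2^{n-1}$ sets. \hfill$\qed$
\end{example}

\section{Conic quadratic hulls for pairwise quadratics}\label{sec:hull}

\begin{theorem}\label{thm:list}
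Every positive definite pairwise matrix of order $n\ge2$ has a generating list of length $O(n^8\log n)$.
\end{theorem}

The proof has two steps. We first express the matrices $G_S$ as partial sums of a single infinite series of rank-one matrices whose total weight is at most $n^3$. We then show that a random sample from the series, with sums and differences, generates them exactly.

A pairwise matrix $Q$ admits a positive diagonal matrix $T$ such that $TQT$ is diagonally dominant \cite{Boman}. If $(a_j)$ is a generating list for $TQT$, then $(Ta_j)$ is one for $Q$. If $Q$ is block diagonal, then lists for the blocks can be concatenated, and a block of order one needs one vector. In proving the theorem we may therefore assume that $Q$ is diagonally dominant and that its support graph is connected.

\subsection{Decomposition along excursions}\label{sec:excursions}
Let $D_i=Q_{ii}$, $c_{ii}=0$, and $c_{ij}=|Q_{ij}|$ for $i\ne j$. Add a vertex $\ast$ with $c_{i\ast}=c_{\ast i}=D_i-\sum_{j\in[n]}c_{ij}\ge0$. Consider the random walk that moves from $i\in[n]$ to $j\in[n]\cup\{\ast\}$ with probability $c_{ij}/D_i$. A set $S\subseteq[n]$ is \emph{transient} if the walk leaves it almost surely from every starting point. By connectivity, every $S\ne[n]$ is transient, and so is $[n]$ if some $c_{i\ast}>0$.

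An \emph{excursion} in $S$ of length $k\ge1$ is a sequence $\gamma=(v_0,\dots,v_{k+1})$ with $v_1,\dots,v_k\in S$, with $v_0,v_{k+1}\notin S$, and with all $c_{v_hv_{h+1}}>0$. Let $\cE_S$ be the set of excursions in $S$, and define
$$\mu_\gamma=\frac{\prod_{h=0}^kc_{v_hv_{h+1}}}{\prod_{h=1}^kD_{v_h}},\qquad
\ell_\gamma=\sum_{h=1}^k\varepsilon_h\frac{e_{v_h}}{D_{v_h}},$$
where $\varepsilon_1=1$ and $\varepsilon_{h+1}=-\varepsilon_h\operatorname{sign}(Q_{v_hv_{h+1}})$. Neither $\mu_\gamma$ nor $\ell_\gamma$ depends on $S$. The next identity is a signed, discrete-time form of the classical formula for second moments of occupation times \cite{FP,Sznitman}.

\begin{proposition}\label{prop:excursion}
If $S$ is transient, then
\begin{equation}\label{eq:excursion}
2G_S=\sum_{i\in S}\frac{e_ie_i'}{D_i}+\sum_{\gamma\in\cE_S}\mu_\gamma\ell_\gamma\ell_\gamma'.
\end{equation}
\end{proposition}
\begin{proof}
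Restrict all matrices to $S$, and write $Q=D-F$ with $D=\operatorname{diag}(D_i)$. The matrix $D^{-1}|F|$ is the transition matrix of the walk inside $S$, so its spectral radius is less than one. Hence $G_S=\sum_{h\ge0}(D^{-1}F)^hD^{-1}$, and all series below converge absolutely.

Entry $(i,j)$ of the last sum in \eqref{eq:excursion} is the sum of $\varepsilon_r\varepsilon_s\mu_\gamma/(D_iD_j)$ over all triples $(\gamma,r,s)$ with $v_r=i$ and $v_s=j$. For $r\le s$, this term equals
\begin{equation}\label{eq:three}
\Bigg(\prod_{h=1}^r\frac{c_{v_hv_{h-1}}}{D_{v_h}}\Bigg)
\Bigg(\frac{\prod_{h=r}^{s-1}F_{v_hv_{h+1}}}{\prod_{h=r}^sD_{v_h}}\Bigg)
\Bigg(\prod_{h=s}^k\frac{c_{v_hv_{h+1}}}{D_{v_h}}\Bigg).
\end{equation}
The three parts of $\gamma$ can be chosen independently. The outer factors are the probabilities of the paths along which walks from $i$ and from $j$ leave $S$, so each sums to one. The middle factor sums to $(G_S)_{ij}$. By symmetry, the triples with $r\ge s$ also contribute $(G_S)_{ij}$. The triples with $r=s$ have been counted twice; they contribute $1/D_i$ if $i=j$, and nothing otherwise.
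\end{proof}

The key observation is that an excursion involves at most two vertices outside $S$. Hence the excursions of all sets $S$ already occur in $O(n^2)$ of them.

\begin{proposition}\label{prop:series}
There are a countable set $\Gamma$, vectors $a_\gamma$ with $a_\gamma'Qa_\gamma=1$, and weights $p_\gamma>0$ with $\sum_{\gamma\in\Gamma}p_\gamma\le n^3$, such that for each $S\ne[n]$
$$G_S=\sum_{\gamma\in\Gamma_S}p_\gamma a_\gamma a_\gamma'$$
for some $\Gamma_S\subseteq\Gamma$ whose vectors are supported on $S$.
\end{proposition}
\begin{proof}
Take the matrices $e_ie_i'/(2D_i)$ for $i\in[n]$, and the nonzero matrices $\mu_\gamma\ell_\gamma\ell_\gamma'/2$ for $\gamma\in\bigcup_S\cE_S$. Write each as $p\,aa'$ with $a'Qa=1$. By Proposition~\ref{prop:excursion}, only the total weight remains to be bounded.

Since $\langle Q,G_S\rangle=|S|$, the inner product of \eqref{eq:excursion} with $Q$ gives $\sum_{\gamma\in\cE_S}\mu_\gamma\ell_\gamma'Q\ell_\gamma=|S|$. An excursion in any set is also an excursion in $S'=[n]\setminus\{v_0,v_{k+1}\}$. This set is transient: if $S'=[n]$, then $v_0=\ast$ and $c_{v_1\ast}>0$. There are at most $1+n+\binom n2$ sets $S'$. The total weight is thus at most $\frac n2\big(2+n+\binom n2\big)\le n^3$.
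\end{proof}

\subsection{Selecting polynomially many terms}
We use the $\varepsilon$-net theorem \cite{BEHW,HW} in the following form. Consider a family of events in a countable probability space, of VC-dimension at most $d$, and let $0<\delta,\eta<1/2$. Then a sample of $O(\delta^{-1}(d\log\delta^{-1}+\log\eta^{-1}))$ independent points meets every event of the family of probability at least $\delta$, except with probability at most $\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Draw $\gamma,\nu\in\Gamma$ independently with probabilities proportional to $p$, draw $\theta\in\{-1,0,1\}$ uniformly, and let $a=a_\gamma+\theta a_\nu$. We claim that, for every symmetric matrix $H$ and every $S\ne[n]$,
\begin{equation}\label{eq:detect}
\langle H,G_S\rangle<0\quad\Longrightarrow\quad\Pr(a'Ha<0)\ge\frac1{3n^6}.
\end{equation}
Scale $H$ so that the maximum of $|u'Hu|$, over all $u$ supported on $S$ with $u'Qu=1$, equals one. For $\gamma,\nu\in\Gamma_S$ let $q_{\gamma\nu}=a_\gamma'Ha_\nu\in[-1,1]$. With all sums taken over $\Gamma_S$,
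$$\sum_\gamma p_\gamma=|S|,\qquad\sum_\gamma p_\gamma q_{\gamma\gamma}<0,\qquad
\sum_{\gamma,\nu}p_\gamma p_\nu q_{\gamma\nu}^2=\operatorname{tr}\big((G_SH)^2\big)\ge1.$$
Let $P_1$ be the sum of $p_\gamma$ over those $\gamma\in\Gamma_S$ with $q_{\gamma\gamma}<0$. The second relation gives
$$\sum_\gamma p_\gamma q_{\gamma\gamma}^2\le\sum_\gamma p_\gamma|q_{\gamma\gamma}|\le2P_1.$$
Let $P_2$ be the sum of $p_\gamma p_\nu$ over the pairs in $\Gamma_S$ with $2|q_{\gamma\nu}|>q_{\gamma\gamma}+q_{\nu\nu}$. For each of these pairs, $a'Ha<0$ for some $\theta\in\{-1,1\}$. Every other pair satisfies $q_{\gamma\nu}^2\le(q_{\gamma\gamma}^2+q_{\nu\nu}^2)/2$. The third relation therefore gives $1\le P_2+2nP_1$, and
$$\Pr(a'Ha<0)\ge\frac13\Big(\frac{P_1}{n^3}+\frac{P_2}{n^6}\Big)\ge\frac{2nP_1+P_2}{3n^6}\ge\frac1{3n^6}.$$
This proves \eqref{eq:detect}.

The events $\{a'Ha<0\}$ are defined by homogeneous linear inequalities in $aa'$, so their VC-dimension is at most $n(n+1)/2$. Draw $N=O(n^8\log n)$ independent copies $a_1,\dots,a_N$ of $a$. With probability at least $1-2^{-n}$, they meet every such event of probability at least $1/(3n^6)$. Fix a sample with this property.

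If $G_S\notin\operatorname{cone}\{a_ja_j'\}$ for some $S\ne[n]$, then Farkas' lemma gives $H$ with $\langle H,G_S\rangle<0$ and $a_j'Ha_j\ge0$ for all $j$. By \eqref{eq:detect}, this contradicts the choice of the sample. Appending the $n$ columns of a Cholesky factor of $Q^{-1}$ covers $S=[n]$.
\end{proof}

\begin{remark}
The list can be sampled with polynomially many arithmetic operations and square roots, even if excursions are very long. Group the excursions by \emph{itinerary}: the two endpoints, followed by the interior vertices in order of first visit. Membership in $\cE_S$ depends only on the itinerary. Hence Proposition~\ref{prop:series} remains true if the terms of each group are replaced with the at most $n$ terms of a Cholesky factorization of their sum. An itinerary can be drawn one entry at a time from the sums of $\mu_\gamma\ell_\gamma\ell_\gamma'$ over the excursions whose itinerary begins with, or equals, a given sequence. These excursions are the walks in a digraph whose $O(n^2)$ nodes record the current vertex and the number of prescribed vertices seen. Each sum splits as in \eqref{eq:three} into Neumann series on this digraph, which are computed by matrix inversion.
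\end{remark}

\subsection{Convex hull descriptions}
Given a generating list, consider the system
\begin{equation}\label{eq:cones}
x=\sum_{j=1}^N\xi_ja_j,\qquad W=\sum_{j=1}^Nw_ja_ja_j',\qquad\sum_{j=1}^N\frac{\xi_j^2}{w_j}\le t,\qquad w\ge0.
\end{equation}
It is modeled with $N$ three-dimensional rotated cones $\xi_j^2\le w_jt_j$ and $O(n^2)$ linear constraints.

\begin{theorem}\label{thm:hull}
Let $Q$ be a positive definite pairwise matrix with generating list $a_1,\dots,a_N$; one may take $N=O(n^8\log n)$. For every $C$,
$$\conv(X(C))=\left\{(z,x,t):\exists\,\xi,w,W\text{ satisfying \eqref{eq:cones} and }(z,W)\in P(C)\right\}.$$
If $Q$ is an M-matrix, then the lower closure of this set is $\conv(Z(C))^\downarrow$.
\end{theorem}
\begin{proof}
We use the standard conic representation of matrix-fractional functions \cite{Lobo}. If \eqref{eq:cones} holds, then the matrix in \eqref{eq:psd} dominates the sum of the positive semidefinite matrices
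$$\begin{pmatrix}w_ja_ja_j'&\xi_ja_j\\\xi_ja_j'&\xi_j^2/w_j\end{pmatrix},$$
so \eqref{eq:psd} holds. Conversely, let $(z,W)\in P(C)$ and let \eqref{eq:psd} hold. Then $x=Wb$ and $b'Wb\le t$ for some $b$. As a convex combination of matrices $G_S$, the matrix $W$ equals $\sum_jw_ja_ja_j'$ for some $w\ge0$. Setting $\xi_j=w_ja_j'b$ satisfies \eqref{eq:cones}. The first statement now follows from Proposition~\ref{prop:Wei}.

If $Q$ is an M-matrix, then $|x|'Q|x|\le x'Qx$, so $X(C)\subseteq Z(C)^\downarrow$. Since $\conv(Z(C))^\downarrow$ is closed and convex,
$$\conv(Z(C))\subseteq\conv(X(C))\subseteq\conv(Z(C))^\downarrow.$$
Taking lower closures completes the proof.
\end{proof}

The cones in Theorem~\ref{thm:hull} do not depend on $C$. The polytope $P(C)$ projects onto $\operatorname{conv}(C)$ and may need exponentially many linear inequalities.

\section{Polynomial-size formulations for signal estimation}\label{sec:compact}

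In this section $Q$ is an M-matrix. We first remove the polytope when the indicators are unconstrained, and then give a short explicit list for the matrices in \eqref{eq:signal}.

\subsection{Extended formulations}
Consider the linear constraints
\begin{equation}\label{eq:linear}
(QW)_{ii}=z_i\ \ \forall i,\qquad(QW)_{ij}\le0\ \ \forall i\ne j,\qquad z\in[0,1]^n.
\end{equation}
They hold at $(\one_S,G_S)$. Indeed, row $i$ of $QG_S$ is $e_i'$ if $i\in S$; otherwise it is nonpositive with a zero diagonal entry. The equalities appear in \cite{Wei}. We show next that \eqref{eq:linear} implies the combinations of the polymatroid inequalities of \cite{LAGK} that are needed for nonnegative data. A similar reduction to quadratically many constraints is due to Bertsimas, Paschalidis and Tsitsiklis \cite{BPT}, for Klimov's problem.

\begin{proposition}\label{prop:greedy}
If $W$ is symmetric and satisfies \eqref{eq:linear}, then for all $b\ge0$
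$$b'Wb\le\sum_{k=1}^nz_k\,b'\big(G_{[k]}-G_{[k-1]}\big)b.$$
\end{proposition}
\begin{proof}
Let $x^k=G_{[k]}b\ge0$, $r^k=b-Qx^k$ and $d^k=x^k-x^{k-1}$. Then $r^0=b$, $r^n=0$, and $r^k$ is nonnegative and vanishes on $[k]$. The vector $d^k$ is supported on $[k]$ and satisfies $Qd^k=r^{k-1}-r^k$. Hence
$$d^k=G_{[k]}(r^{k-1}-r^k)=r^{k-1}_kG_{[k]}e_k\ge0,\qquad b'd^k=r^{k-1}_kx^k_k=r^{k-1}_kd^k_k.$$
By the symmetry of $W$,
$$b'Wb=\sum_{k=1}^n(r^{k-1}-r^k)'W(r^{k-1}+r^k)=\sum_{k=1}^n(d^k)'(QW)(r^{k-1}+r^k).$$
In the $k$th term both vectors are nonnegative, and their supports can meet only at $k$. By \eqref{eq:linear}, this term is at most $d^k_kz_kr^{k-1}_k=z_k\,b'd^k$.
\end{proof}

\begin{theorem}\label{thm:compact}
Let $Q$ be a positive definite M-matrix with a given generating list, and let $K$ be the projection of \eqref{eq:cones} and \eqref{eq:linear} onto $(z,x,t)$. Then
$$\conv(Z^n)\subseteq K\subseteq\conv(Z^n)^\downarrow.$$
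In particular, $\conv(Z^n)^\downarrow=K^\downarrow$ has an extended formulation with $O(n^8\log n)$ three-dimensional cones and $O(n^2)$ linear constraints.
\end{theorem}
\begin{proof}
The first inclusion follows from Theorem~\ref{thm:hull} and the validity of \eqref{eq:linear}. For the second, let $(z,x,t)\in K$, and let $c'z-2b'x+\alpha t\ge\delta$ be valid for $Z^n$ with $b\ge0$. We show that the point satisfies it. Necessarily $\alpha\ge0$. If $\alpha=0$, then $b=0$ and the inequality follows from $z\in[0,1]^n$. So assume $\alpha=1$.

Index the variables so that $z_1\ge\dots\ge z_n$, and set $z_0=1$ and $z_{n+1}=0$. System \eqref{eq:cones} implies \eqref{eq:psd}, so $t-2b'x\ge-b'Wb$. By Proposition~\ref{prop:greedy},
$$c'z-2b'x+t\ge\sum_{k=0}^n(z_k-z_{k+1})\big(c'\one_{[k]}-b'G_{[k]}b\big).$$
The right side is a convex combination of the values of $c'z-2b'x+t$ at the points $(\one_{[k]},G_{[k]}b,b'G_{[k]}b)\in Z^n$. It is therefore at least $\delta$.
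\end{proof}

Thus $K$ gives the same bound as $\conv(Z^n)$ in any model in which increasing $x$, for fixed $(z,t)$, hurts neither the objective nor the other constraints. This includes \eqref{eq:signal} with any added constraints on $z$ and any covering constraints on $x$.

\setcounter{example}{0}
\begin{example}[continued]
For $n=2$ and $z_1\ge z_2$, the weights $w_1=z_1/d_1$, $w_2=0$ and $w_3=z_2/(d_2-1/d_1)$ satisfy \eqref{eq:linear}. They force $\xi=(x_1-x_2/d_1,0,x_2)$, and the inequality in \eqref{eq:cones} becomes the branch of \eqref{eq:AGH} with $d_1x_1\ge x_2$. \hfill$\qed$
\end{example}

\subsection{An explicit generating list}
If the graph in \eqref{eq:signal} has maximum degree $\Delta$, then
\begin{equation}\label{eq:rho}
\sum_{j\ne i}|Q_{ij}|\le\rho\,Q_{ii}\qquad\forall i
\end{equation}
with $\rho=\lambda\Delta/(1+\lambda\Delta)$. In this case no sampling is needed.

\begin{proposition}\label{prop:explicit}
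Let $Q$ be an M-matrix that satisfies \eqref{eq:rho} with $\rho<1$, and whose support graph has maximum degree $\Delta$. Choose an integer $k_0\ge1$ with $\sum_{k>k_0}k(k-1)\rho^{k-1}\le1$. The vectors $e_i/D_i+e_j/D_j$ for $i<j$, together with the vectors $\sum_{h=1}^ke_{v_h}/D_{v_h}$ for all walks $v_1,\dots,v_k$ in the support graph with $k\le k_0$, form a generating list. Its length is at most
$$\binom n2+n\big(1+\Delta+\dots+\Delta^{k_0-1}\big).$$
If the support graph is connected, then every generating list has length at least $\binom n2+n$.
\end{proposition}
\begin{proof}
Since $\rho<1$, every $S$ is transient. In \eqref{eq:excursion} all signs $\varepsilon_h$ are positive, so $\ell_\gamma$ is in the list whenever $\gamma$ has length at most $k_0$. Let $R$ be what remains of the right side after these excursions are removed. Then $R\ge0$ entrywise, and $R_{ii}D_i\ge1$ for $i\in S$.

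Let $n_i(\gamma)$ be the number of visits of $\gamma$ to $i\in S$. By \eqref{eq:three} with $r=s$, the sum of $\mu_\gamma n_i(\gamma)/D_i$ over the excursions of length $k$ is a probability: that of two independent walks from $i$ taking a total of exactly $k-1$ steps inside $S$ before leaving it. This probability is at most $k\rho^{k-1}$. Therefore
$$\sum_{j\ne i}R_{ij}D_j\le\sum_{k>k_0}(k-1)k\rho^{k-1}\le1\le R_{ii}D_i.$$
Thus $DRD$ is nonnegative and diagonally dominant. It is then a nonnegative combination of the matrices $e_ie_i'$ and $(e_i+e_j)(e_i+e_j)'$, so $R$ is generated by the list.

For the last statement, let $S_{ij}$ be the vertex set of a shortest path from $i$ to $j$, for $i\le j$. Entry $(i,j)$ of $G_{S_{ij}}$ is positive, and every other pair with a nonzero entry is at smaller distance. Hence these $\binom n2+n$ matrices are linearly independent.
\end{proof}

\section{Lower bounds}\label{sec:lower}

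We now show that neither restriction in Theorem~\ref{thm:hull} can be dropped. A \emph{formulation with $N$ cones} of a convex set represents it as an affine image of an affine section of $\R^M_+\times L_1\times\dots\times L_N$. Here $M$ is any finite number and the $L_j$ are second-order cones of any dimension.

We use the following standard facts on semialgebraic sets \cite{BCR,vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is analytic, and has locally constant sign, outside a relatively closed semialgebraic set of smaller dimension. For a nonempty semialgebraic set $\Sigma$, the set $\overline\Sigma\setminus\Sigma$ has smaller dimension than $\Sigma$.

\subsection{Factorizations and tangency}
The first lemma is the factorization theorem of Gouveia, Parrilo and Thomas \cite{GPT} for these cones. As in \cite{Fawzi}, we exploit the fact that two orthogonal nonzero vectors of a second-order cone determine each other up to scaling.

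\begin{lemma}\label{lem:factor}
Let $K\ne\emptyset$ have a formulation with $N$ cones. Then there are finitely many semialgebraic functions $\alpha_j,\beta_j\ge0$ and semialgebraic maps $\phi_j,\psi_j$ into Euclidean unit balls, with $\phi_j=\psi_j=0$ for $j>N$, such that
\begin{equation}\label{eq:factor}
g(p)=\sum_j\alpha_j(g)\beta_j(p)\big(1-\phi_j(g)'\psi_j(p)\big)
\end{equation}
for all $p\in K$ and all affine functions $g$ that are nonnegative on $K$. In particular, for each $j$,
\begin{equation}\label{eq:dist}
g(p)\ge\tfrac12\alpha_j(g)\beta_j(p)\|\phi_j(g)-\psi_j(p)\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Replace the product cone with its smallest face that contains the section. A proper face of $L_j$ is a ray or the origin, so the number of second-order cones does not increase, and Slater's condition now holds. By conic duality, $g$ agrees on the section with the inner product with a vector of the cone, plus a nonnegative constant. Select this vector, and a preimage of $p$, semialgebraically. Write their second-order blocks as $\alpha_j(1,-\phi_j)$ and $\beta_j(1,\psi_j)$. The remaining terms are products of nonnegative scalars.
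\end{proof}

Both lower bounds use the same set $C$. The $n=\binom{m+2}2$ variables are indexed by $0$, by $(i,+)$ and $(i,-)$ for $i\in[m]$, and by the pairs $\{i,k\}\subseteq[m]$. For $s\in\{+,-\}^m$, define $z(s)$ by
$$z_0=1,\qquad z_{i,s_i}=1,\qquad z_{i,-s_i}=0,\qquad z_{\{i,k\}}=z_{i,+}z_{k,+},$$
and let $C$ be the set of these $2^m$ points. On $C$, every quadratic polynomial in the $z_{i,\pm}$ is a linear function of $z$.

In both examples the variables $x_{\{i,k\}}$ enter $x'Qx$ only through their squares. Moreover, the principal submatrix $\bar Q$ on $0,(1,s_1),\dots,(m,s_m)$ does not depend on $s$. For $v=(v_0,\dots,v_m)$, let $p_s(v)$ be the point with $z=z(s)$, with $x=\bar Q^{-1}v$ on these indices and zero elsewhere, and with $t=x'Qx$. Write $\beta_{js}=\beta_j\circ p_s$ and $\psi_{js}=\psi_j\circ p_s$. Data vectors $b$ are indexed by $0$ and $(i,\pm)$ only, and $b^s=(b_0,b_{1,s_1},\dots,b_{m,s_m})$.

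Let $\cV$ be an open convex set on which all $\beta_{js}$ and $\psi_{js}$ are defined and analytic, and on which each $\beta_{js}$ is positive or identically zero. Let $J\subseteq\{+,-\}^m$. Let $g_b$, for $b$ in an open set $\Omega$, be a semialgebraic family of affine functions that are nonnegative on $K$ and satisfy
\begin{equation}\label{eq:tight}
b^s\in\cV,\qquad g_b(p_s(v))=(v-b^s)'\bar Q^{-1}(v-b^s)\qquad\forall s\in J,\ v\in\cV.
\end{equation}
Call $b$ \emph{regular} if the signs of all $\alpha_j(g_b)$ are constant near $b$. Regular points are dense in $\Omega$. Call $j$ \emph{active} for $s$ at $b$ if $\alpha_j(g_b)\beta_{js}>0$.

\begin{lemma}\label{lem:tangent}
Let $b$ be regular and $s\in J$.
\begin{itemize}
\item[(a)] If $j$ is active for $s$, then $j\le N$ and $\phi_j(g_b)=\psi_{js}(b^s)$. For every direction $h$,
$$h'\bar Q^{-1}h=\frac12\sum_{j\text{ active}}\alpha_j(g_b)\beta_{js}(b^s)\|\partial_h\psi_{js}(b^s)\|^2.$$
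\item[(b)] If $j$ is active for both $s$ and $\tilde s\in J$, and $s_i\ne\tilde s_i$, then $\partial\psi_{js}/\partial v_i=0$ on $\cV$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\hat b$ near $b$ we have $g_{\hat b}(p_s(\hat b^s))=0$. By \eqref{eq:factor}, $\phi_j(g_{\hat b})$ and $\psi_{js}(\hat b^s)$ are equal unit vectors for each active $j$. Hence, for $v$ near $b^s$,
$$g_b(p_s(v))=\frac12\sum_{j\text{ active}}\alpha_j(g_b)\beta_{js}(v)\|\psi_{js}(v)-\psi_{js}(b^s)\|^2.$$
Comparing second-order terms with \eqref{eq:tight} gives (a). In (b) we have $\psi_{js}(\hat b^s)=\psi_{j\tilde s}(\hat b^{\tilde s})$, and the right side does not involve $\hat b_{i,s_i}$. The derivative thus vanishes near $b^s$, and on all of $\cV$ by analyticity.
\end{proof}

Below, $\partial_i$ stands for $\partial/\partial v_i$.

\subsection{Terms with three variables}

\begin{theorem}\label{thm:three}
Let $x'Qx=\|x\|_2^2+\lambda\sum_{i=1}^m(x_{i,+}+x_{i,-}-x_0)^2$ with $\lambda=m(m+1)$. Every formulation of $\conv(X(C))$ has at least $2^m$ cones.
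\end{theorem}
\begin{proof}
Take a ball for $\cV$, let $J=\{+,-\}^m$, and let $\Omega=\{b:b^s\in\cV\ \forall s\}$, which is nonempty. Let $g_b=t-2b'x+c'z$, where $c'z(s)=(b^s)'\bar Q^{-1}b^s$. This function is nonnegative on $X(C)$ and satisfies \eqref{eq:tight}.

We have $\bar Q=I+\lambda L$, where $L=\sum_{i=1}^m(e_0-e_i)(e_0-e_i)'$ has rank $m$ and has the constant vectors as its kernel. Therefore
$$\sum_{i=1}^m(e_0-e_i)'\bar Q^{-1}(e_0-e_i)=\operatorname{tr}(L\bar Q^{-1})<\frac m\lambda=\frac1{m+1}\le e_0'\bar Q^{-1}e_0.$$
Fix a regular $b$. By Lemma~\ref{lem:tangent}(a), each $s$ has an active $j$ with
$$\sum_{i=1}^m\|\partial_0\psi_{js}-\partial_i\psi_{js}\|^2<\|\partial_0\psi_{js}\|^2\qquad\text{at }b^s.$$
Then $\partial_i\psi_{js}\ne0$ for every $i\in[m]$. By Lemma~\ref{lem:tangent}(b), this $j$ is active for no other sign vector.
\end{proof}

\subsection{Nonnegative variables and data of both signs}
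The next matrix is the star of Example~\ref{ex:lists}, with separable terms added. By Theorem~\ref{thm:hull}, polynomially many cones describe both $\conv(X(C))$ and $\conv(Z(C))^\downarrow$.

\begin{theorem}\label{thm:sign}
Let $x'Qx=x_0^2+\sum_{i,\pm}(x_{i,\pm}-x_0)^2+\sum_{i<k}x_{\{i,k\}}^2$. Every formulation of $\conv(Z(C))$ has at least $\frac12(4/3)^m$ cones.
\end{theorem}
\begin{proof}
Let $\kappa=m+1$ and $\sigma(v)=\sum_{i=0}^mv_i$. At a point with $z=z(s)$, write $u_i=x_{i,s_i}-x_0$. The point $p_s(v)$ has $x_0=\sigma(v)/\kappa$ and $u_i=v_i$, so it lies in $Z(C)$ if $v_1,\dots,v_m>0$ and $\sigma(v)>0$. Also, $v'\bar Q^{-1}v=\sigma(v)^2/\kappa+\sum_{i\ge1}v_i^2$. Let $\iota(u)=(-\sum_iu_i,u)$ parametrize the hyperplane $\sigma=0$.

\smallskip\noindent\emph{Step 1: the domain.}
The exceptional set of the functions $\beta_{js},\psi_{js}$ in the above open region has dimension at most $m$. Its closure therefore meets the hyperplane $\sigma=0$ in dimension less than $m$. We may thus take
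$$\cV=\{v:(v_1,\dots,v_m)\in B,\ 0<\sigma(v)<\epsilon\}$$
for some $\epsilon>0$ and some open box $B=B_1\times\dots\times B_m\subseteq(0,\infty)^m$. Let $\bar\beta_{js}(u)$ be the upper limit of $\beta_{js}(v)$ as $v\in\cV$ tends to $\iota(u)$. The set where it is positive is semialgebraic. After shrinking $B$, each $\bar\beta_{js}$ is either positive on $B$ or zero on $B$.

\smallskip\noindent\emph{Step 2: the inequalities.}
Let $J$ be one of the $3^m$ subcubes of $\{+,-\}^m$, obtained by fixing $s_i=J_i$ for $i\in I_J$. Consider data $b$ with
\begin{equation}\label{eq:gap}
b_{i,J_i}>b_{i,-J_i}\qquad\forall i\in I_J.
\end{equation}
Let $\pi(s)\in J$ agree with $s$ outside $I_J$, and let $\tau_s=\sigma(b^{\pi(s)})\ge\sigma(b^s)$. Define $g_b=t-2b'x+c'z$ by $c'z(s)=\tau_s^2/\kappa+\sum_ib_{i,s_i}^2$. At a point of $Z(C)$ with $z=z(s)$,
\begin{equation}\label{eq:slack}
g_b\ge\sum_{i=1}^m(u_i-b_{i,s_i})^2+\frac{(\kappa x_0-\tau_s)^2}\kappa+2x_0\big(\tau_s-\sigma(b^s)\big)\ge0,
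\end{equation}
and the first inequality is tight at the points $p_s(v)$. Thus \eqref{eq:tight} holds on the open set $\Omega_J$ of all $b$ that satisfy \eqref{eq:gap} and have $b^s\in\cV$ for all $s\in J$.

Let $\Omega_J^0$ be the set of all $b$ that satisfy \eqref{eq:gap}, have $b_{i,\pm}\in B_i$ for all $i$, and have $\sigma(b^s)=0$ for all $s\in J$. It is a nonempty, convex, relatively open subset of a linear subspace. Increasing $b_0$ slightly moves any of its points into $\Omega_J$.

\smallskip\noindent\emph{Step 3: assigning cones.}
For regular $b\in\Omega_J$ and $s\in J$, Lemma~\ref{lem:tangent}(a) with $h=e_0$ gives an active $j$ with
\begin{equation}\label{eq:share}
\alpha_j(g_b)\beta_{js}(b^s)\|\partial_0\psi_{js}(b^s)\|^2\ge\frac2{\kappa N}.
\end{equation}
For each $\bar b\in\Omega_J^0$, choose a sequence of regular points $b\to\bar b$ along which one assignment $s\mapsto j$ satisfies \eqref{eq:share}. There are finitely many assignments. Hence one of them, $j_J$, is obtained for all $\bar b$ in a set $E_J$ that is not of measure zero in $\Omega_J^0$.

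There are $4^m$ pairs $(J,s)$ with $s\in J$. It suffices to show that each $j$ is assigned to at most $2\cdot3^m$ of them. Fix $j$, and let $R_J=\{s\in J:j_J(s)=j\}$. Call $J$ \emph{large} if $|R_J|\ge2$. The other subcubes account for at most $3^m$ pairs.

\smallskip\noindent\emph{Step 4: the weights do not vanish in the limit.}
Let $J$ be large and $s\in R_J$. By Lemma~\ref{lem:tangent}(b), $\psi_{js}$ is constant along some direction $e_i$ with $i\ge1$. This direction is transversal to $\sigma=0$, so $\psi_{js}$ extends analytically across $\iota(B)$.

By \eqref{eq:share}, $\psi_{js}$ is not constant near $b^s$. So $\psi_j$ takes two different values at points where $\beta_j>0$. By Lemma~\ref{lem:tangent}(a), $\phi_j$ also takes two different values at functions where $\alpha_j>0$. Adding two instances of \eqref{eq:dist} shows that $\alpha_j$ and $\beta_j$ are bounded on bounded sets.

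All three factors in \eqref{eq:share} are therefore bounded along the sequence chosen for any $\bar b\in E_J$. Hence $\alpha_j(g_b)$ and $\beta_{js}(b^s)$ stay away from zero along it. In particular, $\bar\beta_{js}>0$ on $B$.

\smallskip\noindent\emph{Step 5: counting.}
Let $U$ be the set of coordinates $i$ such that, for some large $J$, two elements of $R_J$ differ at $i$. We claim that $U\cap I_J=\emptyset$ for every large $J$. The claim implies that there are at most $3^{m-|U|}$ large subcubes, each with $|R_J|\le2^{|U|}$. They then account for at most $3^m$ pairs, as required.

Suppose that $J$ is large and $i\in U\cap I_J$. There are a large $\tilde J$ and $\tilde s\in R_{\tilde J}$ with $\tilde s_i=-J_i$ and, by Lemma~\ref{lem:tangent}(b), $\partial_i\psi_{j\tilde s}=0$. Take $s\in R_J$ and $\bar b\in E_J$, and set $\bar u=(\bar b_{1,\tilde s_1},\dots,\bar b_{m,\tilde s_m})\in B$. Let $b\to\bar b$ along the chosen sequence, and let $v\to\iota(\bar u)$ with $\beta_{j\tilde s}(v)$ bounded away from zero. At $p_{\tilde s}(v)$, the quantities $u_k-b_{k,\tilde s_k}$, $x_0$ and $\tau_{\tilde s}$ in \eqref{eq:slack} all tend to zero, so $g_b(p_{\tilde s}(v))\to0$. Since $\phi_j(g_b)=\psi_{js}(b^s)$, Step~4 and \eqref{eq:dist} give
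$$\psi_{js}(\bar b^s)=\psi_{j\tilde s}(\iota(\bar u)).$$

Both sides are analytic in $\bar b$, so the identity extends from $E_J$ to $\Omega_J^0$. The coordinate $\bar b_{i,-J_i}$ can be varied alone within $\Omega_J^0$, and it does not appear on the left. Differentiating with respect to it gives $\partial_0\psi_{j\tilde s}=\partial_i\psi_{j\tilde s}=0$ at $\iota(\bar u)$, for all $\bar u$ in a nonempty open subset of $B$. As $\partial_0\psi_{j\tilde s}$ is constant along $e_i$, it vanishes on an open subset of $\cV$, hence on $\cV$. This contradicts \eqref{eq:share} for $(\tilde J,\tilde s)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We showed that a positive definite sum of two-variable quadratic terms with indicators can be convexified as a whole with polynomially many second-order cones. The cones depend only on the matrix, and they serve for all constraints on the indicators. For sparse and smooth estimation with nonnegative data and unconstrained indicators, they give an exact formulation of polynomial size, which is explicit and of quadratic size for bounded degree and fixed smoothing.

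Two questions remain. The first is the true worst-case length of a generating list, which lies between $n(n+1)/2$ and $O(n^8\log n)$. The second is whether $\conv(Z^n)$ itself, rather than its lower closure, has a conic quadratic formulation of polynomial size for every M-matrix. By Theorem~\ref{thm:sign}, such a formulation could not extend to arbitrary constraints on the indicators.

\end{document}
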